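\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Factorial Data Requirements for Verifiable Output Regulation of Lipschitz NARX Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

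\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how the amount of noise-free data needed to guarantee practical output regulation of a single-input single-output NARX system grows with the model order $n$.
The prior knowledge consists of Euclidean Lipschitz bounds on the system and on its inverse model.
If these bounds are fixed and conservative by a fixed margin, then for large $n$ every system requires $\sqrt{n!}\,e^{-O(n)}$ samples.
With fewer samples, every deterministic controller, adaptive or not, started from almost any state, produces an unbounded output on some system consistent with the data.
Our explicit bound is attained within a factor $e^{O(n)}$ on uniformly minimum-phase systems, by a verifiable controller with quantized inputs, and within a factor $e^{O(n^{2/3})}$ in an example.
For small output tolerances, a version of the bound that also counts the settling time survives an additional, conservative norm bound for a Mat\'ern kernel of smoothness below one.
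In comparison, we show that the ball-covering condition of Jang et al.\ needs at least $n^{(2-o(1))n}$ samples to certify an open set of initial states, on every system.
This is about the fourth power of $\sqrt{n!}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data-driven control replaces a plant model by recorded experiments and some prior knowledge.
A closed-loop guarantee obtained in this way must hold for every system that agrees with both, a requirement known as data informativity \cite{VanwEisi20}.
For controllable linear systems and noise-free data, a number of samples linear in the order suffices \cite{DepeTesi20}.
For nonlinear systems with a Lipschitz prior, each sample predicts the system on a ball around it \cite{MilaNova04}, and guarantees are obtained by checking that such balls cover a suitable set \cite{SiegMall25}.

Recently, Jang et al.\ \cite{JangChan26} developed a guarantee of this kind for output feedback control of nonlinear autoregressive exogenous (NARX) systems.
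They identify an inverse model by kernel interpolation, select references from the dataset, and prove practical output regulation when one union of balls built from the data contains another.
The balls lie in the space of past inputs and outputs, whose dimension is $2n-1$ for a model of order $n$.
They do not quantify the data needed to pass this test.
This raises two questions: how does that amount grow with $n$, and how much could a different test or controller save?

The lower bounds that we know of do not answer these questions.
Bounds exponential in the dimension are available for sampling-based reachability \cite{DietDevo25,LiuTabb26} and for identifying noisy linear systems \cite{TsiaPapp21}, and minimax rates have been obtained for Lyapunov-based control within a prescribed architecture \cite{KoocMaki26}.
These results fix either the object to be estimated or the form of the controller.
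In output regulation, the designer may try to confine the closed loop to a thin set that few samples cover, and may keep learning online.

Arbitrary adaptive controllers are treated in the theory of feedback capability.
Xie and Guo \cite{XieGuo00} found the critical Lipschitz constant $3/2+\sqrt2$ for first-order systems.
Impossibility theorems for higher orders were proved in \cite{ZhanGuo02,Ma08}, and vector-valued systems are studied in \cite{Liu26}.
Those works ask which uncertainty classes feedback can handle with no offline data.
They do not say how many offline samples are needed once feedback alone fails.

In this paper, we show that the answer is about $\sqrt{n!}=n^{n/2}e^{O(n)}$.
Let $\omega_n$ be the volume of the unit ball of $\bbR^n$, and let $a$ be the input gain of the system times the margin by which the Lipschitz bounds are conservative.
For fixed $a$ and large $n$, Theorem~\ref{thm:lower} shows that guaranteeing even boundedness of the output, from any open set of initial states, requires
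\begin{equation}\label{eq:introBound}
N>\frac{(2a)^n}{e^9\,n\,\omega_n}
\end{equation}
samples.
This holds for every such system, every placement of the samples, and every deterministic controller.
Theorem~\ref{thm:kernel} adds a conservative kernel norm bound, as used in \cite{JangChan26}.
For Mat\'ern kernels of smoothness below one and small tolerances, the same bound then applies to $N+\kappa+n$, where $\kappa$ is the guaranteed settling time.
No such result holds for smoothness above one (Remark~\ref{rem:smooth}).

The bound cannot be improved by much.
On uniformly minimum-phase systems, $n^{n/2}e^{O(n)}$ experiments chosen without knowing the system yield a verifiable guarantee (Theorem~\ref{thm:upper}).
For the unit delay with equal Lipschitz bounds, even the base $2a$ in \eqref{eq:introBound} is exact (Theorem~\ref{thm:sharp}).
The test of \cite{JangChan26}, on the other hand, needs at least $n^{(2-o(1))n}$ samples to certify an open set, whatever the system and the kernel (Theorem~\ref{thm:balls}).
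Thus, under a conservative Lipschitz prior, the coefficient of $n\ln n$ in the logarithm of the data requirement can be lowered from $2$ to $1/2$, and no further.

It is elementary that covering a cube by balls of fixed radius takes $n^{n/2}e^{O(n)}$ balls.
The substance of \eqref{eq:introBound} is that no controller avoids this cost, even with infinitely many online observations.
We hide bump functions between the samples, as is standard in information-based complexity \cite{Nova88}, and build the system along its own trajectory, as in \cite{XieGuo00,ZhanGuo02}.
The bumps grow and are restarted in such a way that, at the current scale, all but $n^4$ online observations cluster around the offline samples.
A trajectory that avoids all samples is then found by an inductive counting method from combinatorics on words \cite{Mill12,Rose20}.
The matching controller replays recorded inputs, an idea also used in \cite{SiegMall25}, and takes them from a finite alphabet, as in symbolic control \cite{Tabu09}.

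Section~\ref{sec:prob} defines the data requirement, and Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:upper} gives the matching constructions.
Section~\ref{sec:balls} analyzes the test of \cite{JangChan26}, and Section~\ref{sec:conclusion} discusses what remains open.

\emph{Notation:}
The norm $\|\cdot\|$ is Euclidean, and all Lipschitz constants refer to it.
We write $\calB(x,r)$ for the closed ball with center $x$ and radius $r$, $\vol$ for Lebesgue measure, and $\omega_d$ for the volume of the unit ball of $\bbR^d$.
Vertical concatenation is written $[v_1;\cdots;v_j]$, and $v_{[s,t]}:=[v(s);\cdots;v(t)]$.
Sums of sets are Minkowski sums.

\section{Problem Formulation}\label{sec:prob}

We consider NARX systems of order $n\ge2$ with scalar input and output,
\begin{equation}\label{eq:sys}
y(t+1)=f(\zeta(t),u(t)),\qquad \zeta(t):=[Y(t);U(t)]\in\bbR^{2n-1},
\end{equation}
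where $Y(t):=y_{[t-n+1,t]}$ is the \emph{output window} and $U(t):=u_{[t-n+1,t-1]}$ is the \emph{input window}.
Every vector in $\bbR^{2n-1}$ is allowed as the initial state of an experiment or of the closed loop.
The following class corresponds to \cite[Assumptions~1 and~2]{JangChan26}.

\begin{defn}\label{def:class}
The class $\calF=\calF(L_f,L_c)$ consists of the $L_f$-Lipschitz functions $f$ such that each $f(\zeta,\cdot)$ is a bijection of $\bbR$ and the \emph{inverse model} $c:\bbR^{2n}\to\bbR$, defined by $c([f(\zeta,u);\zeta])=u$, is $L_c$-Lipschitz.
\end{defn}

We call $b>0$ a \emph{gain} of $f$ if $|f(\zeta,u)-f(\zeta,u')|\ge b|u-u'|$ for all $\zeta,u,u'$.
Every $f\in\calF$ has gain $1/L_c$.
In particular, $L_fL_c\ge1$.

A \emph{dataset} of size $N\ge1$ from $f$ is a collection
\begin{equation*}
\calD=\{([y_i^+;\zeta_i],u_i)\}_{i=1}^N,\qquad \zeta_i=[Y_i;U_i],\qquad y_i^+=f(\zeta_i,u_i).
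\end{equation*}
A system is \emph{consistent} with $\calD$ if it reproduces these $N$ transitions.
A \emph{controller} is any sequence of maps $u(t)=\pi_t(\zeta(0),\ldots,\zeta(t))$, which may depend on $\calD$.
Given $\delta>0$, the objective of \cite{JangChan26} is that, for some $\kappa\in\bbN$,
\begin{equation}\label{eq:goal}
|y(t)|\le\delta\qquad\forall t\ge\kappa .
\end{equation}

\begin{defn}\label{def:informative}
The dataset $\calD$ is \emph{informative} on $\calX\subset\bbR^{2n-1}$ if one controller achieves \eqref{eq:goal} for every system in $\calF$ consistent with $\calD$ and every $\zeta(0)\in\calX$.
The time $\kappa$ may depend on the system and on $\zeta(0)$.
The \emph{data requirement} $N^*_\delta(f)$ is the least size of a dataset from $f$ that is informative on some nonempty open set.
\end{defn}

Any test on the data that is valid for the class $\calF$ implies informativity.
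Hence $N^*_\delta(f)$ bounds from below the data needed by every such test, even if the experiments are chosen with full knowledge of $f$.

The constants $L_f$ and $L_c$ are upper estimates, and we measure their conservatism as follows.
For $g:\bbR^n\to\bbR$, let
\begin{equation*}
f_g(\zeta,u):=f(\zeta,u+g(Y)),\qquad \zeta=[Y;U].
\end{equation*}
This system has the same gains as $f$, and its inverse model is $c([y^+;\zeta])-g(Y)$.

\begin{defn}\label{def:margin}
A number $\lambda>0$ is a \emph{margin} of $f$ in $\calF$ if $f_g\in\calF$ for every $\lambda$-Lipschitz $g$.
\end{defn}

\begin{rem}
Strictly conservative constants always leave a margin.
Indeed, the map $(\zeta,u)\mapsto(\zeta,u+g(Y))$ is $(1+\lambda)$-Lipschitz.
So if $f\in\calF(\ell_f,\ell_c)$ with $\ell_f<L_f$ and $\ell_c<L_c$, then $\lambda=\min\{L_f/\ell_f-1,\,L_c-\ell_c\}$ is a margin.
\end{rem}

Our bounds involve the quantity
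\begin{equation}\label{eq:V}
V_n(a):=\frac{(2a)^n}{\omega_n}=\left((1+o(1))\,a\sqrt{\frac{2n}{\pi e}}\right)^{n},
\end{equation}
where the second expression follows from Stirling's formula as $n\to\infty$.

\section{Lower Bounds for Arbitrary Controllers}\label{sec:lower}

Fix a system $f$ with gain $b$ and a number $\lambda>0$, and set
\begin{equation*}
a:=b\lambda,\qquad V:=V_n(a),\qquad \mu:=1+n^{-2},\qquad K:=n^n,\qquad m:=n^4 .
\end{equation*}
Since $\mu^m\ge2^{n^2}$ and $V=n^{n/2}e^{O(n)}$, there is $n_0(a)\ge7$ such that, for all $n\ge n_0(a)$,
\begin{equation}\label{eq:large}
\mu^m\ge2n(n^2+1)K,\qquad aK>8n(V+m),\qquad 2^nm\le\frac{V}{e^9n}.
\end{equation}
In Sections~\ref{subsec:runs} and~\ref{subsec:count}, we assume $n\ge n_0(a)$ and fix a controller, a dataset, and an initial state such that
\begin{equation}\label{eq:few}
N\le\frac{V_n(a)}{e^9n},\qquad Y(0)\notin\{Y_i\}_{i=1}^N .
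\end{equation}

\subsection{Building the system along its trajectory}\label{subsec:runs}

We construct a perturbation $g$ by adding bumps at the windows that the closed loop visits.
Let $\phi:\bbR^n\to[0,1]$ be smooth and $(1+1/n)$-Lipschitz, with $\phi(0)=1$ and support in the open unit ball.

Given $Y(0),\ldots,Y(s)$, let $\Delta_s$ be the distance from $Y(s)$ to the set $\{Y_i\}_{i=1}^N\cup\{Y(j)\}_{j=0}^{s-1}$.
Define
\begin{equation}\label{eq:radius}
r_s:=\max\{\mu r_{s-1},\,\Delta_s/K\},\qquad r_{-1}:=0 .
\end{equation}
We call $s$ a \emph{restart} if $r_s=\Delta_s/K$.
By \eqref{eq:few}, time $0$ is a restart and $r_0>0$.
At time $s$ we add a \emph{narrow} and a \emph{wide} bump,
\begin{equation*}
g_s(Y):=\alpha_s\,\phi\!\left(\frac{Y-Y(s)}{r_s}\right)+\beta_s\,\phi\!\left(\frac{Y-Y(s)}{Kr_s/2}\right),
\end{equation*}
whose coefficients satisfy
\begin{equation}\label{eq:coeff}
|\alpha_s|\le\Big(1-\frac2n\Big)\lambda r_s,\qquad |\beta_s|\le\frac{\lambda Kr_s}{2n},\qquad \beta_s=0\ \text{ unless $s$ is a restart}.
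\end{equation}

\begin{defn}\label{def:run}
A \emph{run} of length $t$ is a sequence $\zeta(0),\ldots,\zeta(t)$, with inputs given by the controller and coefficients satisfying \eqref{eq:coeff}, such that
\begin{equation}\label{eq:run}
y(s+1)=f\Big(\zeta(s),\,u(s)+\sum_{j=0}^{s}g_j(Y(s))\Big),\qquad 0\le s<t .
\end{equation}
It is \emph{separated} if, at every time $s\le t$,
\begin{equation}\label{eq:sep}
\|Y(s)-Y_i\|\ge r_s\quad\forall i,\qquad \|Y(s)-Y(j)\|\ge r_s+r_j\quad\forall\,0\le j<s .
\end{equation}
Infinite runs are defined in the same way.
\end{defn}

In \eqref{eq:run} the perturbation changes with time.
The following lemma shows that a separated run is nevertheless produced by one time-invariant system.

\begin{lem}\label{lem:realize}
For an infinite separated run, the function $g:=\sum_sg_s$ is smooth, is $(1-n^{-2})\lambda$-Lipschitz, and vanishes at every $Y_i$.
Moreover, the run is the closed-loop trajectory of $f_g$.
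\end{lem}

\begin{proof}
The open balls carrying the narrow bumps are disjoint by \eqref{eq:sep}.
For restarts $j<s$, we have $\|Y(s)-Y(j)\|\ge\Delta_s=Kr_s\ge K(r_s+r_j)/2$, so the open balls carrying the wide bumps are also disjoint.
All radii are at least $r_0$, so the sum is locally finite.
At any point, at most one bump of each kind is active, and hence
\begin{equation*}
\|\nabla g\|\le\Big(1+\frac1n\Big)\Big(1-\frac2n+\frac1n\Big)\lambda=(1-n^{-2})\lambda .
\end{equation*}
Each nonzero bump added at time $s$ has radius at most $\Delta_s$.
Thus $g_s$ vanishes at every $Y_i$ and at every $Y(j)$ with $j<s$.
It follows that $g(Y_i)=0$ and that the sum in \eqref{eq:run} equals $g(Y(s))$.
\end{proof}

The number of constraints in \eqref{eq:sep} grows with time, which reflects online learning.
The rule \eqref{eq:radius} is designed so that only the last $m$ windows matter.

\begin{lem}\label{lem:forget}
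In any run, \eqref{eq:sep} holds at time $t$ if $t$ is a restart, or if
\begin{equation}\label{eq:local}
\|Y(t)-Y_i\|\ge\Big(1+\frac1n\Big)r_t\quad\forall i,\qquad
\|Y(t)-Y(s)\|\ge2r_t\quad\forall\,\max\{0,t-m+1\}\le s<t .
\end{equation}
\end{lem}

\begin{proof}
At a restart, $\Delta_t=Kr_t\ge2r_t$, which implies \eqref{eq:sep}.
Now assume \eqref{eq:local}.
Since the radii increase, only the windows $Y(s)$ with $s\le t-m$ remain to be checked.
By induction on $s$ and by \eqref{eq:radius},
\begin{equation*}
\min_i\|Y(s)-Y_i\|\le\sum_{j=0}^s\Delta_j\le Kr_s\sum_{j=0}^\infty\mu^{-j}=(n^2+1)Kr_s .
\end{equation*}
For a minimizing $i$, the first inequality in \eqref{eq:large} gives $\|Y(s)-Y_i\|+r_s\le\mu^mr_s/n\le r_t/n$.
Therefore $\|Y(t)-Y(s)\|\ge(1+1/n)r_t-\|Y(s)-Y_i\|\ge r_t+r_s$.
\end{proof}

\subsection{Counting separated runs}\label{subsec:count}

We now show that separation can be maintained forever.
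After a restart, the wide bump secures the next $n$ steps.
From then on, the narrow bumps generate more windows than the samples can exclude.

\begin{lem}\label{lem:extend}
A separated run ending at a restart $\tau$ has a separated extension that either ends at a later restart or is infinite.
\end{lem}

\begin{proof}
Suppose that no separated extension ends at a later restart.
Adding one step to the given run, or to a separated extension of it, then cannot produce a restart, because the result would be separated by Lemma~\ref{lem:forget}.
Hence $r_t=\mu^{t-\tau}r_\tau$ for $t\ge\tau$ in all runs considered below.

\emph{Step 1: the first $n$ steps.}
Let $E\subset\bbR$ consist of all entries of the vectors $Y_i$ and of the outputs $y(j)$ with $\max\{1-n,\tau-m+1\}\le j\le\tau$.
Then $|E|\le nN+m\le V+m$.
Set $\alpha_\tau=0$.
As $\beta_\tau$ varies subject to \eqref{eq:coeff}, the output $y(\tau+1)$ sweeps an interval of length at least $aKr_\tau/n$, which exceeds $8|E|r_\tau$ by \eqref{eq:large}.
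We can therefore fix $\beta_\tau$ so that $y(\tau+1)$ is at distance at least $4r_\tau$ from $E$.

For $\tau<t\le\tau+n$, the number $y(\tau+1)$ is an entry of $Y(t)$.
In each vector $Y_i$ or $Y(s)$ appearing in \eqref{eq:local}, the entry at the same position belongs to $E$.
Since $r_t\le\mu^nr_\tau\le2r_\tau$, condition \eqref{eq:local} holds at these times, whatever the later coefficients are.

\emph{Step 2: a tree of runs.}
Fix $0<h\le\min\{2ar_\tau/n,\;r_\tau/n^{3/2}\}$.
For $t>\tau$, varying $\alpha_t$ makes $y(t+1)$ sweep a closed interval of length at least $2(1-2/n)ar_t$.
This interval contains at least
\begin{equation}\label{eq:q}
q_t:=\left\lfloor\Big(1-\frac2n\Big)\frac{2ar_t}{h}\right\rfloor\ge\Big(1-\frac3n\Big)\frac{2ar_t}{h}
\end{equation}
points of $h\bbZ$.
Starting from the run of length $\tau+1$ fixed in Step~1, give each separated run of length $t$ exactly $q_t$ children, with distinct values $y(t+1)\in h\bbZ$.
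Runs in this tree are determined by their outputs.
Let $M_t$ be the number of separated runs of length $t$ in the tree, so that $M_{\tau+1}=1$.
We claim that
\begin{equation}\label{eq:claim}
M_t\ge\Big(1-\frac1n\Big)q_{t-1}M_{t-1}\qquad\forall t\ge\tau+2 .
\end{equation}
For $t\le\tau+n$, this follows from Step~1.

\emph{Step 3: the induction.}
Let $t>\tau+n$, and assume \eqref{eq:claim} at all earlier times.
A child of length $t$ that is not separated violates \eqref{eq:local}.
It is determined by its separated ancestor of length $t-n$ and by the vector $Y(t)\in h\bbZ^n$.

Fix the ancestor.
For $s<t$, each entry of $Y(s)$ is either fixed by the ancestor or equal to an entry of $Y(t)$ at an earlier position.
Thus $Y(t)-Y(s)=A_sY(t)-z_s$, where $z_s$ is fixed and $A_s$ is a lower triangular integer matrix with unit diagonal.
Such a matrix permutes $h\bbZ^n$.
Consequently, the number of vectors $Y(t)$ with $\|Y(t)-Y(s)\|<2r_t$ is at most the number of points of $h\bbZ^n$ in a ball of radius $2r_t$.

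By comparing volumes, a ball of radius $\rho$ contains at most $\omega_n(\rho+h\sqrt n)^n/h^n$ points of $h\bbZ^n$.
Since $h\sqrt n\le r_t/n$, the number of children of length $t$ that are not separated is at most
\begin{align}
\omega_n\Big(\frac{r_t}{h}\Big)^n\Big[\Big(1+\frac2n\Big)^nN+\Big(2+\frac1n\Big)^nm\Big]M_{t-n}
&\le e^2\omega_n\Big(\frac{r_t}{h}\Big)^n(N+2^nm)M_{t-n}\nonumber\\
&\le\frac{2}{e^7n}\Big(\frac{2ar_t}{h}\Big)^nM_{t-n},\label{eq:bad}
\end{align}
where we used \eqref{eq:large}, \eqref{eq:few}, and $\omega_nV=(2a)^n$.
By the induction hypothesis and \eqref{eq:q}, the total number of children of length $t$ is
\begin{align}
q_{t-1}M_{t-1}&\ge\Big(1-\frac1n\Big)^{n-1}q_{t-1}\cdots q_{t-n}\,M_{t-n}\nonumber\\
&\ge e^{-1}\Big(1-\frac3n\Big)^n\mu^{-n(n+1)/2}\Big(\frac{2ar_t}{h}\Big)^nM_{t-n}
\ge e^{-6}\Big(\frac{2ar_t}{h}\Big)^nM_{t-n}.\label{eq:all}
\end{align}
The last step uses $(1-3/n)^n\ge e^{-4}$ for $n\ge7$ and $\mu^{n(n+1)/2}\le e$.
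By \eqref{eq:bad} and \eqref{eq:all}, at most a fraction $2/(en)<1/n$ of the children are not separated.
This proves \eqref{eq:claim}.

Hence $M_t>0$ for all $t>\tau$.
The tree is finitely branching, so K\"onig's lemma gives an infinite separated run.
\end{proof}

The main lower bound now follows.

\begin{thm}\label{thm:lower}
Let $f\in\calF$ have gain $b$ and margin $\lambda$, let $a=b\lambda$, and let $n\ge n_0(a)$.
Suppose that the dataset and the initial state satisfy \eqref{eq:few}.
Then, for every controller, there is a system in $\calF$ consistent with the dataset whose closed-loop output is unbounded.
In particular,
\begin{equation*}
N^*_\delta(f)>\frac{V_n(a)}{e^9n}\qquad\forall\delta>0 .
\end{equation*}
\end{thm}

\begin{proof}
The run of length $0$ is separated and ends at a restart.
Applying Lemma~\ref{lem:extend} finitely or infinitely many times yields an infinite separated run.
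By Lemma~\ref{lem:realize}, it is the closed-loop trajectory of a system $f_g\in\calF$ consistent with the dataset.
By \eqref{eq:sep}, $\|Y(t)-Y_1\|\ge r_t\ge\mu^tr_0\to\infty$.
Finally, every nonempty open set contains a state whose output window differs from all $Y_i$.
\end{proof}

\subsection{Kernel priors}\label{subsec:kernel}

Jang et al.\ also assume a bound $\Gamma$ on the norm of $c$ in the reproducing kernel Hilbert space $\calH_k$ of an isotropic kernel $k$ on $\bbR^{2n}$ \cite[Assumption~3]{JangChan26}.
Elements of $\calH_k$ are bounded, whereas $c([\,\cdot\,;\zeta])$ maps onto $\bbR$.
We therefore impose the bound on a bounded operating region $\Omega\subset\bbR^{2n}$, through
\begin{equation*}
\|c\|_\Omega:=\inf\{\|\bar c\|_{\calH_k}\mid \bar c\in\calH_k,\ \bar c=c\text{ on }\Omega\}.
\end{equation*}
For the Mat\'ern kernel of smoothness $\nu$, the space $\calH_k$ is the Sobolev space $H^{n+\nu}(\bbR^{2n})$ with an equivalent norm \cite[Corollary~10.13]{Wend04}.
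The Laplacian kernel is the case $\nu=1/2$.
The next theorem shows that for $\nu<1$ this prior does not remove the factorial cost, which must be paid in samples or in settling time.

\begin{thm}\label{thm:kernel}
Let $k$ be a Mat\'ern kernel with $0<\nu<1$.
Suppose that $f$ has gain $b$, has margin $\lambda$ in $\calF(L_f',L_c')$ for some $L_f'<L_f$ and $L_c'<L_c$, and satisfies $\|c\|_\Omega<\Gamma$.
Let $a=b\lambda$ and $n\ge n_0(a)$.
Then there is $\delta_0>0$, depending only on $n$, $k$, $\lambda$, $\Gamma-\|c\|_\Omega$, and the four Lipschitz bounds, with the following property.
If a dataset from $f$, an initial state, and $\kappa\in\bbN$ satisfy
\begin{equation*}
N+\kappa+n\le\frac{V_n(a)}{e^9n},\qquad Y(0)\notin\{Y_i\}_{i=1}^N,
\end{equation*}
then every controller violates \eqref{eq:goal} with $\delta=\delta_0$ on some system in $\calF(L_f,L_c)$ that is consistent with the dataset and whose inverse model $\tilde c$ satisfies $\|\tilde c\|_\Omega\le\Gamma$.
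\end{thm}

\begin{proof}
\emph{Step 1: waiting.}
Let $T:=\kappa+n$.
For $s=0,\ldots,T-1$ in turn, add a bump $\alpha_s\phi((Y-Y(s))/\Delta_s)$, which changes neither the data nor the earlier transitions.
For all but finitely many $\alpha_s$, the output $y(s+1)$ differs from all earlier outputs and from all entries of the $Y_i$, so that $\Delta_{s+1}>0$.
Smooth functions have finite $\|\cdot\|_\Omega$, since $\Omega$ is bounded.
We can thus choose the $\alpha_s$ so small that the sum $g^0$ of these bumps is $\lambda/n^2$-Lipschitz and $\|g^0\|_\Omega\le(\Gamma-\|c\|_\Omega)/2$.

\emph{Step 2: escaping.}
Add the first $T$ transitions to the dataset.
Lemmas~\ref{lem:realize}--\ref{lem:extend} do not use that $\lambda$ is a margin.
They therefore apply to $f_{g^0}$, with the enlarged dataset and initial state $\zeta(T)$, and give an infinite separated run.
We keep the original time index.
Let $t^*$ be the first time $t\ge\kappa$ with $|y(t)|>\delta_0$, and retain only the bumps of this run added at times $T\le s<t^*$.

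At such a time, $Y(s)$ and $Y(s-1)$ lie in $[-\delta_0,\delta_0]^n$, so $r_s\le\Delta_s\le2\sqrt n\,\delta_0$.
Hence a bump added at time $s$ has height at most $\lambda\rho$, where its radius $\rho$ satisfies
\begin{equation}\label{eq:radii}
\rho\le Kr_s\le2\sqrt n\,K\delta_0\,\mu^{s+1-t^*}.
\end{equation}
Its open ball contains $Y(t)$ for at most $m$ times $t$.
Indeed, it contains no earlier window, and $\|Y(t)-Y(s)\|\ge r_t\ge Kr_s$ for $t\ge s+m$.

\emph{Step 3: localizing.}
Write $\xi=[y^+;Y;U]$ and $\xi(t):=[y(t+1);\zeta(t)]$.
Let $\psi:\bbR^{2n}\to[0,1]$ be smooth and $2$-Lipschitz, with $\psi(0)=1$ and support in the unit ball, and let $\sigma>0$.
Replace each retained bump $p$ of radius $\rho$ by
\begin{equation*}
\tilde p(\xi):=p(Y)\,\chi(\xi),\qquad
\chi(\xi):=1-\prod_t\Big(1-\psi\big(\sigma(\xi-\xi(t))/\rho\big)\Big),
\end{equation*}
where $t$ ranges over the times $t<t^*$ at which $Y(t)$ lies in the open ball of $p$.
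Then $\tilde p$ vanishes on the data, and $\tilde p(\xi(t))=p(Y(t))$ for all $0\le t<t^*$.
Set $\tilde g:=g^0+\sum\tilde p$ and $\tilde c:=c-\tilde g$.
The function $\tilde c$ fits the dataset, and $\tilde c(\xi(t))=u(t)$ for $0\le t<t^*$.
It remains to show that $\tilde c$ is the inverse model of a system in $\calF(L_f,L_c)$ and that $\|\tilde c\|_\Omega\le\Gamma$.

\emph{Step 4: the Lipschitz bounds.}
We have $0\le\chi\le1$ and $\|p\nabla\chi\|\le2m\lambda\sigma$, and at most two retained bumps are active at any point.
So, as in Lemma~\ref{lem:realize}, $\nabla\tilde g$ is everywhere within $\epsilon:=4m\lambda\sigma$ of a vector of norm at most $\lambda$ that has only $Y$-components.
If $L_f\epsilon<1$, the map $v\mapsto f(\zeta,u+\tilde g([v;\zeta]))$ is a contraction.
Its fixed point defines a continuous system $\tilde f(\zeta,u)$ with inverse model $\tilde c$.

Near any point, $\tilde g(\xi)=\ell(Y)+w(\xi)$ with $\ell$ linear and $\lambda$-Lipschitz, and $w$ being $2\epsilon$-Lipschitz.
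Locally, therefore,
\begin{equation*}
\tilde c=(c-\ell)-w,\qquad \tilde f(\zeta,u)=f_\ell\big(\zeta,\,u+w([\tilde f(\zeta,u);\zeta])\big).
\end{equation*}
Since $f_\ell\in\calF(L_f',L_c')$, for small $\epsilon$ the functions $\tilde c$ and $\tilde f$ are locally, and hence globally, Lipschitz with constants $L_c'+2\epsilon$ and $L_f'(1+2\epsilon)/(1-2\epsilon L_f')$.
Fix $\sigma$ so small that these are at most $L_c$ and $L_f$.

\emph{Step 5: the norm bound.}
Write $\tilde p(\xi)=\rho P(\xi/\rho)$.
The function $P$ is supported in at most $m$ balls of radius $1/\sigma$, and its derivatives up to order $n+1$ are bounded in terms of $n$, $\lambda$, and $\sigma$.
Thus $\|P\|_{H^{n+\nu}}\le C$, with $C$ depending only on these quantities.
For $\rho\le1$, a change of variables in the Fourier transform on $\bbR^{2n}$ gives
\begin{equation*}
\|\tilde p\|_{H^{n+\nu}}\le\rho\cdot\rho^{\,n-(n+\nu)}\|P\|_{H^{n+\nu}}\le C\rho^{1-\nu}.
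\end{equation*}
If $2\sqrt nK\delta_0\le1$, summing the geometric series from \eqref{eq:radii} yields $\sum\|\tilde p\|_{\calH_k}\le C'\delta_0^{1-\nu}$, where $C'$ depends only on $C$, $n$, and $k$.
This is at most $(\Gamma-\|c\|_\Omega)/2$ for small $\delta_0$, and then $\|\tilde c\|_\Omega\le\Gamma$.
\end{proof}

\begin{rem}\label{rem:smooth}
Theorem~\ref{thm:kernel} is false for $\nu>1$, by the usual linearization argument.
Let $\Omega$ be a neighborhood of the origin, let $c(0)=0$, and suppose that the closed loop with $u=c([0;\zeta])$ has a Schur stable linearization at the origin.
Balls of $\calH_k$ are bounded in $C^{1,\alpha}$ for some $\alpha>0$.
Sample $c$ at the origin and at $h$ times each coordinate vector, and let $\ell$ be the linear interpolant.
Every consistent $\tilde c$ with $\|\tilde c\|_\Omega\le\Gamma$ satisfies $|\tilde c(\xi)-\ell(\xi)|\le Ch^\alpha\|\xi\|$ for $\|\xi\|\le h$.
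Under $u=\ell([0;\zeta])$, the closed loop then differs from the stable linearization by $O(h^\alpha)\|\zeta\|$ for $\|\zeta\|\le h$.
For small $h$, these $2n+1$ samples certify local exponential stability.
\end{rem}

\section{Verifiable Control with Quantized Inputs}\label{sec:upper}

A grid of fixed Euclidean resolution on a cube of augmented states has $n^{n}e^{O(n)}$ points, about the square of the lower bound.
We avoid this loss by taking inputs from an alphabet whose size does not depend on $n$.
The input window can then match a recorded one exactly, and only the output window needs a fine grid.

\subsection{Experiment design and controller}

We use the following minimum-phase property of the inverse model.

\begin{asm}\label{asm:mp}
There are known constants $G>0$ and $\theta\in[2^{-1/n},1)$ with the following property.
For all sequences $v(t)\in\bbR$ and $Z(t)\in\bbR^n$, the solution of
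\begin{equation*}
u(t)=c([v(t);Z(t);u_{[t-n+1,t-1]}])\quad(t\ge0),\qquad u(t)=0\quad(t<0),
\end{equation*}
satisfies $|u(t)|\le G\max_{0\le s\le t}\theta^{t-s}\|[v(s);Z(s)]\|_\infty$ for all $t\ge0$.
\end{asm}

We call a family of systems \emph{uniformly minimum-phase} if $G$ can be taken independent of $n$.
For example, suppose that $|c([v;Z;U])|\le\alpha\|[v;Z]\|_\infty+\beta\|U\|_\infty$ with $0\le\beta<1$.
Then induction on $t$ verifies the assumption with $\theta^n=(1+\beta)/2$ and $G=\alpha(1+\beta)/(1-\beta)$.

Given $\delta>0$ and a radius $R>0$ of initial states, define the tolerances
\begin{equation*}
\varepsilon_t:=\max\{\delta,\ (8L_f+1)R\,\theta^t\},\qquad t\ge0,
\end{equation*}
and let $T$ be the first time with $\varepsilon_T=\delta$.
Note that $\theta^{t-s}\varepsilon_s\le\varepsilon_t$ for $0\le s\le t$.
Define the input alphabets
\begin{equation*}
\Sigma_t:=\{u\in(\varepsilon_t/L_f)\bbZ\mid |u|\le2G\varepsilon_t\}\quad(t\ge0),\qquad \Sigma_t:=\{0\}\quad(t<0).
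\end{equation*}
Divide $[-2\varepsilon_t,2\varepsilon_t]^n$ into $\lceil8L_f\sqrt n\rceil^n$ equal cubes, and let $\calG_t$ be the set of their centers.
Each point of the large cube is within $\varepsilon_t/(4L_f)$ of $\calG_t$.

The dataset consists of all one-step experiments with state $[Z;W]$ and input $u$, where
\begin{equation}\label{eq:design}
Z\in\calG_t,\qquad W\in\Sigma_{t-n+1}\times\cdots\times\Sigma_{t-1},\qquad u\in\Sigma_t,\qquad t\ge0 .
\end{equation}
These sets do not change after $t=T+n$, so
\begin{equation}\label{eq:size}
N\le(T+n+1)\,(4GL_f+1)^n\,\lceil8L_f\sqrt n\rceil^n .
\end{equation}

For each $t$, $Z$, and $W$ as in \eqref{eq:design}, let $u_t(Z,W)\in\Sigma_t$ minimize the absolute value of the recorded output, taking the smallest input in case of a tie.
Call this recorded output $v_t(Z,W)$.
Let $\calW_0:=\{0\}$.
Let $\calW_{t+1}$ consist of the vectors obtained from some $W\in\calW_t$ by deleting its first entry and appending $u_t(Z,W)$ for some $Z\in\calG_t$.
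Our condition on the data is
\begin{equation}\label{eq:test}
|v_t(Z,W)|\le\varepsilon_t/2\qquad\forall t\ge0,\ Z\in\calG_t,\ W\in\calW_t .
\end{equation}
It can be checked by a finite graph search, since the tables $u_t$ and $v_t$ are the same for all $t\ge T+n$.

The controller is
\begin{equation}\label{eq:replay}
u(t)=u_t(Z(t),W(t)),
\end{equation}
where $Z(t)$ is a point of $\calG_t$ nearest to $Y(t)$, and $W(t)$ is the input window $U(t)$ with the inputs before time $0$ replaced by zeros.
The following proposition shows that \eqref{eq:test} is a valid certificate, whether or not Assumption~\ref{asm:mp} holds.

\begin{prop}\label{prop:sound}
Suppose that \eqref{eq:test} holds.
For every $L_f$-Lipschitz system consistent with the dataset and every $\zeta(0)\in\calB(0,R)$, controller \eqref{eq:replay} gives $|y(t+1)|\le\varepsilon_t$ for all $t\ge0$.
\end{prop}

\begin{proof}
By construction, $W(t)\in\calW_t$.
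Assume the claim at all times before $t$.
Since $\theta^n\ge1/2$ and $R\le\varepsilon_0$, all entries of $Y(t)$ are at most $2\varepsilon_t$ in absolute value.
Hence $\|Y(t)-Z(t)\|\le\varepsilon_t/(4L_f)$.
The difference $U(t)-W(t)$ vanishes for $t\ge n$.
For $t<n$, its norm is at most $R\le\varepsilon_0/(8L_f)\le\varepsilon_t/(4L_f)$.
The applied input equals the recorded one, so
\begin{equation*}
|y(t+1)|\le|v_t(Z(t),W(t))|+L_f\|\zeta(t)-[Z(t);W(t)]\|\le\varepsilon_t . \qedhere
\end{equation*}
\end{proof}

\begin{thm}\label{thm:upper}
Let $f\in\calF$ satisfy Assumption~\ref{asm:mp}.
Then the dataset \eqref{eq:design}, whose size is bounded by \eqref{eq:size}, satisfies \eqref{eq:test}.
It is therefore informative on $\calB(0,R)$, with $\kappa=T+1$.
\end{thm}

\begin{proof}
We prove \eqref{eq:test} by induction on $t$.
Given $Z\in\calG_t$ and $W\in\calW_t$, let $u$ be a point of $(\varepsilon_t/L_f)\bbZ$ nearest to $c([0;Z;W])$, and let $v:=f([Z;W],u)$.
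Then $|v|\le\varepsilon_t/2$ and $u=c([v;Z;W])$.

The vector $W$ is reached from $0$ through selected experiments at the times $s<t$.
Their output windows lie in $\calG_s$, and their recorded outputs are at most $\varepsilon_s/2$ in absolute value by the induction hypothesis.
Apply Assumption~\ref{asm:mp} to these outputs and windows, followed by $(v,Z)$.
It gives $|u|\le G\max_{s\le t}2\theta^{t-s}\varepsilon_s\le2G\varepsilon_t$.
Hence $u\in\Sigma_t$, and $|v_t(Z,W)|\le|v|\le\varepsilon_t/2$.
The last assertion follows from Proposition~\ref{prop:sound}.
\end{proof}

Taking $R=\delta/(8L_f+1)$ gives $T=0$.
Together with Theorem~\ref{thm:lower} for $b=1/L_c$, this determines the growth of the data requirement.

\begin{cor}\label{cor:order}
Fix $L_f$, $L_c$, $\lambda$, and $G$.
Uniformly over $\delta>0$ and over the systems $f\in\calF$ that have margin $\lambda$ and satisfy Assumption~\ref{asm:mp} with constant $G$,
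\begin{equation*}
\ln N^*_\delta(f)=\tfrac12\,n\ln n+O(n)\qquad(n\to\infty).
\end{equation*}
\end{cor}

\subsection{Sharpness of the exponential factor}

We next show that the base $2a$ in Theorem~\ref{thm:lower} cannot be increased.
We use the covering theorem of Rogers and Zong \cite{RogeZong97}: for $n\ge3$, a convex body $Q\subset\bbR^n$ can be covered by at most
\begin{equation}\label{eq:RZ}
(n\ln n+n\ln\ln n+5n)\,\frac{\vol(Q+\calB(0,r))}{\omega_nr^n}
\end{equation}
balls of radius $r$.

\begin{thm}\label{thm:sharp}
Fix $L_f=L_c=L>1$ and let $\lambda:=\sqrt{L^2-1}$.
For the unit delay $f(\zeta,u)=u$, all $\delta>0$, and all large $n$,
\begin{equation*}
\frac{V_n(\lambda)}{e^9n}<N^*_\delta(f)\le V_n(\lambda)\,e^{O(n^{2/3})}.
\end{equation*}
In particular, $N^*_\delta(f)^{1/n}=(1+o(1))\sqrt{2(L^2-1)n/(\pi e)}$.
\end{thm}

\begin{proof}
If $g$ is $\lambda$-Lipschitz, then $u+g(Y)$ and $y^+-g(Y)$ are $L$-Lipschitz.
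So $f$ has gain $1$ and margin $\lambda$, and Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, we first show that every $\tilde f\in\calF(L,L)$ is $\lambda$-Lipschitz in $\zeta$.
Let $[p;\beta]$ be its gradient at a point of differentiability, where $\beta\ne0$ is the derivative in $u$.
The Lipschitz bound on the inverse model gives $|w|\le L\|[p^\top z+\beta w;z]\|$ for every direction $(z,w)$.
Choosing $z=-p$ and $w=(1+\|p\|^2)/\beta$ yields $\beta^2\ge(1+\|p\|^2)/L^2$.
Since $\|p\|^2+\beta^2\le L^2$, it follows that $\|p\|^2\le L^2-1$.
This holds almost everywhere by Rademacher's theorem, which proves the claim.

Let $r:=(1-1/n)/\lambda$, and cover $[-\delta,\delta]^n$ by balls $\calB(Y_i,r\delta)$.
Record the experiments with $\zeta_i=[Y_i;0]$ and $u_i=0$, for which $y_i^+=0$.
Every point of $\calX:=[-\delta,\delta]^n\times\calB(0,\delta/(n\lambda))$ is within $\delta/\lambda$ of some $\zeta_i$.
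Hence $|\tilde f(\zeta,0)|\le\delta$ on $\calX$ for every consistent $\tilde f\in\calF(L,L)$.
The input $u\equiv0$ keeps $\calX$ invariant, so the dataset is informative on $\calX$.

To bound its size, we apply \eqref{eq:RZ} to $Q=[-1,1]^n$.
Steiner's formula gives
\begin{equation*}
\vol(Q+\calB(0,r))=2^n\sum_{j=0}^n\binom nj\,\omega_j\,(r/2)^j .
\end{equation*}
For $j\ge1$, we have $\binom nj\le(en/j)^j$ and $\omega_j\le(2\pi e/j)^{j/2}$.
The $j$-th term is therefore at most $(Cn^{2/3}/j)^{3j/2}\le\exp(3Cn^{2/3}/(2e))$, where $C$ depends only on $\lambda$.
Since $r^{-n}\le4\lambda^n$, the number \eqref{eq:RZ} is at most $V_n(\lambda)e^{O(n^{2/3})}$.
The last assertion follows from \eqref{eq:V}.
\end{proof}

\section{Data Requirement of the Ball-Covering Condition}\label{sec:balls}

We now compare these bounds with the sufficient condition of \cite[Theorem~2]{JangChan26}.
Let $\zeta_i^+$ be the augmented state that follows $\zeta_i$ in the $i$-th recorded transition.
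Let $\calI:=\{i\mid|y_i^+|\le\delta\}$ and $\varrho_i:=\delta-|y_i^+|$.
The condition requires
\begin{equation}\label{eq:balls}
\calA^0_\delta:=\bigcup_{i\in\calI}\calB(\zeta_i^+,\varrho_i)\ \subset\ \calA^1_\delta:=\bigcup_{i\in\calI}\calB(\zeta_i,\gamma^{-1}(\varrho_i)),
\end{equation}
where $\gamma(\epsilon)=(1+L_f)((1+L_c)\epsilon+\eta(\epsilon))$ and the class $\mathcal K$ function $\eta$ bounds the interpolation error.
In \cite{JangChan26}, the set $\calA^1_\delta$ is defined through the largest ball around $\zeta_i^+$ inside $\calA^0_\delta$.
That ball has radius $\varrho_i$, because the latest output is at most $\delta$ in absolute value on $\calA^0_\delta$.

If all $\varrho_i$ vanish, the condition certifies only finitely many initial states, so we exclude this case.
The only property of $\gamma$ that we need is $\gamma(\epsilon)\ge4\epsilon$, which follows from $L_fL_c\ge1$.
The proof below tracks a block of coordinates through the shift register.
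Condition \eqref{eq:balls} enlarges this block at every step, although the system only copies it.

\begin{thm}\label{thm:balls}
Suppose that \eqref{eq:balls} holds and that $\varrho_i>0$ for some $i\in\calI$.
Then
\begin{equation*}
N\ge\Big(\frac{J}{\log_2J}\Big)^{2(n-1-J)}
\end{equation*}
for every integer $J$ with $2\le J\le(n-1)/2$.
In particular, $\ln N\ge2n\ln n-4n\ln\ln n-O(n)$, with an absolute implied constant.
\end{thm}

\begin{proof}
Let $l:=n-1-J\ge J$, $d:=2l$, and $M:=N^{1/d}\ge1$.
Suppose that $M<J/\log_2J$.
Then $M<J\le2^{d-1}$.

For $0\le j\le J$, let $\Pi_j:\bbR^{2n-1}\to\bbR^d$ be the coordinate projection with
\begin{equation*}
\Pi_j\zeta(t)=[y_{[t-j-l+1,\,t-j]};\,u_{[t-j-l,\,t-j-1]}].
\end{equation*}
The shift structure gives $\Pi_j\zeta_i=\Pi_{j+1}\zeta_i^+$ for $j<J$.
Define
\begin{equation*}
E_j:=\Pi_j\calA^0_\delta=\bigcup_{i\in\calI}\calB(\Pi_j\zeta_i^+,\varrho_i),\qquad R_j:=(\vol E_j/\omega_d)^{1/d}.
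\end{equation*}
Each $R_j$ lies between $\max_i\varrho_i$ and $M\max_i\varrho_i$, so $R_J/R_0\le M$.

For $j<J$, projecting \eqref{eq:balls} shows that $E_j$ is covered by the balls $\calB(\Pi_{j+1}\zeta_i^+,\varrho_i/4)$.
Those with $\varrho_i<2R_j/M$ have total volume at most $N\omega_d(R_j/(2M))^d=2^{-d}\vol E_j$.
The union $F$ of the others thus satisfies
\begin{equation*}
\vol F\ge(1-2^{-d})\vol E_j,\qquad F+\calB\Big(0,\frac{3R_j}{2M}\Big)\subset E_{j+1}.
\end{equation*}
The Brunn--Minkowski inequality states that $\vol(A+B)^{1/d}\ge(\vol A)^{1/d}+(\vol B)^{1/d}$ for nonempty compact $A,B\subset\bbR^d$ \cite{Gard02}.
Together with $2^{-d}\le1/(2M)$, it gives
\begin{equation*}
R_{j+1}\ge\Big(1-2^{-d}+\frac{3}{2M}\Big)R_j\ge\Big(1+\frac1M\Big)R_j\ge2^{1/M}R_j .
\end{equation*}
Hence $2^{J/M}\le M$, so $J\le M\log_2M\le M\log_2J<J$, a contradiction.
The last assertion follows by taking $J=\lceil n/\ln n\rceil$.
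\end{proof}

For the systems in Corollary~\ref{cor:order}, condition \eqref{eq:balls} therefore needs at least $N^*_\delta(f)^{4-o(1)}$ samples.

\begin{rem}
The leading term $2n\ln n$ is exact for the unit delay when $\gamma(\epsilon)\le\Lambda\epsilon$ with $\Lambda$ independent of $n$.
Let $S$ be the linear map that shifts both windows and appends zeros, so that $S^n=0$.
The set $\calX:=\sum_{j=0}^{n-1}S^j\calB(0,\delta)$ lies in $\calB(0,n\delta)$ and satisfies $S\calX+\calB(0,\delta)=\calX$.
Let the $\zeta_i$ form a maximal $\delta/\Lambda$-separated subset of $\calX$, and let $u_i=0$.
Then $\calA^0_\delta\subset\calX\subset\calA^1_\delta$, and comparing volumes gives $N\le(1+2n\Lambda)^{2n-1}$.
\end{rem}

\begin{rem}
Condition \eqref{eq:balls} is demanding at small orders as well.
Comparing the volume of $\calA^1_\delta$ with that of the largest ball $\calB(\zeta_i^+,\varrho_i)$ gives $N\ge((1+L_f)(1+L_c))^{2n-1}$ whenever some $\varrho_i>0$.
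For the values $n=2$, $L_f=6.5$, and $L_c=0.22$ in the first example of \cite{JangChan26}, this means $N\ge767$, whereas that example reports $N=280$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

Under fixed Euclidean Lipschitz bounds with a fixed margin, we have shown that guaranteed output regulation of a NARX system of large order $n$ requires about $\sqrt{n!}$ samples, up to exponential factors, whatever deterministic controller is used.
A verifiable controller with quantized inputs attains this growth on uniformly minimum-phase systems, while the ball-covering condition of \cite{JangChan26} needs at least about its fourth power.
The results concern single-input single-output systems of relative degree one, and Theorems~\ref{thm:lower} and~\ref{thm:kernel} apply only for $n\ge n_0(a)$.
The exact exponential factor for systems other than the unit delay remains open, as does the borderline kernel smoothness $\nu=1$.

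\end{document}
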